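# Erratic Extremists Gather the Core

Claude

*Autonomous unpublished manuscript*

### (a short proof by counting unit jumps)

**Abstract.** In the opinion model of Rabinovich and Bruckstein, $N$ agents stand on the real line and only the two extreme ones move. Each jumps one unit outward with probability $\varepsilon<1/2$, and one unit inward otherwise. The main theorem about this model bounds the expected time until the remaining agents, the "core", fit in a unit interval. We give a short proof based on a single count that drifts downward until the core has gathered. If $N\ge4$, the core has initial width $1+S_0>1$, and the distances from the two extremists to the core add up to $G$, then the expected time is less than
$$\frac{N(S_0+1)+G}{2(1-2\varepsilon)}.$$
The initial positions are arbitrary, with one agent moving at each end in case of ties. This is at most half of the original bound, except in a boundary case where that bound can fail as printed. We also give short proofs that the core stays gathered and that the total span has an exponential tail in the long run.

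## 1 Introduction

Models of opinion dynamics ask how simple individual rules lead a large group to agreement. In the classical ones, an agent moves to an average of opinions. The average may have fixed weights [DeGroot 1974], be anchored to the agent's initial view [Friedkin and Johnsen 1990], or involve only like-minded peers [Hegselmann and Krause 2002].

[Rabinovich and Bruckstein 2018], cited below as [RB], proposed a mechanism with no averaging. Moderates keep their opinions, while the two extremists take random unit steps that favor moderation. They showed that the moderates nevertheless gather in a unit interval. Specifically, Theorem 4 of [RB] states that the gathering time $T$ satisfies
$$
\mathbb E(T)<\frac{N\left(S_0+\lceil\log_2 (S_0/d)\rceil\right)+G}{1-2\varepsilon}. \tag{1}
$$
Here the initial positions are assumed to be distinct modulo $1$, and $d$ is the least distance between two of them modulo $1$.

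Their proof has several stages. First-passage times, computed with Catalan numbers, show how one extremist sweeps the agents past a fixed "beacon". Two beacons then decouple the extremists for long enough to halve the excess width of the core. The halving is iterated, and a lemma on fractional parts shows that it terminates. Equal fractional parts require a further perturbation argument. We know of no other proof. (A journal version appeared as [Rabinovich and Bruckstein 2021]. We have seen only its abstract, so all numbering and comparisons refer to the 2018 text.)

The proof given here has one stage. We count the leftward unit jumps that the agents could make while remaining strictly to the right of the *second agent from the left*. Until the core gathers, the left extremist cannot raise this count, and the right extremist changes it by exactly its own step. A nonnegative count with negative drift cannot last long, and this gives the theorem.

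Several ingredients come from earlier work. A similar sum, measured from a fixed beacon with the left extremist frozen, occurs in Theorem 1 of [RB]. They also observe, after their Theorem 4, that the second position cannot decrease before gathering. Our contribution is to let that position serve as a moving beacon, which makes the decoupling, the halving, the arithmetic and the perturbation unnecessary. The passage from drift to expected time is the standard argument behind Wald's identity and the additive drift theorem [Wald 1944], [He and Yao 2001], [Kötzing and Krejca 2018]. A Lyapunov function that ignores nearby agents was used for a different, planar, gathering rule in [Barel et al. 2021].

Section 2 describes the model and lists the results. Section 3 proves the one fact about random walks needed for the time bound. Sections 4.1 and 4.2 prove that bound, Section 4.3 treats the gathered group, and Section 4.4 deduces (1) and examines its boundary case. Section 5 closes with some remarks.

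## 2 Model Description

Fix $N\ge4$ and $0\le\varepsilon<1/2$. (With fewer agents the core has at most one member.) At time $t=0,1,2,\dots$ the agents occupy positions
$$x_1(t)\le x_2(t)\le\dots\le x_N(t),$$
and the initial positions are given real numbers. Let $\xi_0,\eta_0,\xi_1,\eta_1,\dots$ be independent random variables, each equal to $+1$ with probability $\varepsilon$ and to $-1$ with probability $1-\varepsilon$.

> **Rule of motion at time $t$.**
> 1. The right extremist jumps from $x_N(t)$ to $x_N(t)+\xi_t$.
> 2. Simultaneously, the left extremist jumps from $x_1(t)$ to $x_1(t)-\eta_t$.
> 3. The other agents stay in place, and the positions are sorted again.

Thus, when several agents share an extreme position, only one acts as the extremist of that side, as in Section 4.4 of [RB]. The *core* consists of the agents at $x_2(t),\dots,x_{N-1}(t)$, and the *gathering time* is
$$T=\inf\{t\ge0:\ x_{N-1}(t)-x_2(t)\le1\}.$$
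We assume that $T>0$ and write
$$
x_{N-1}(0)-x_2(0)=1+S_0,\qquad G=x_N(0)-x_1(0)-S_0-1 .
$$
So $S_0>0$, and $G\ge0$ is the sum of the two initial gaps between the extremists and the core. Under these assumptions we prove the following.

1. The expected gathering time is less than $\big(N(S_0+1)+G\big)/\big(2(1-2\varepsilon)\big)$ (Theorem 2).
2. From time $T$ on, the core has width at most $1$ (Theorem 3).
3. As $t\to\infty$, the span of all the agents has an exponentially small tail (Theorem 4).

## 3 A Basic Fact About Random Walk

**Lemma 1.** *Let $V(t)\ge0$ be a random sequence with $V(0)$ constant, and suppose that $V(t+1)\le V(t)+\xi_t$ whenever $t<T$. Then $\mathbb E(T)\le V(0)/(1-2\varepsilon)$.*

*Proof.* Adding up the inequalities gives, for every $n$,
$$
0\le V(\min\{T,n\})\le V(0)+\sum_{t=0}^{n-1}\xi_t\,\mathbf 1_{\{T>t\}} .
$$
The event $\{T>t\}$ depends only on earlier jumps, so it is independent of $\xi_t$, whose mean is $-(1-2\varepsilon)$. Taking expectations yields $(1-2\varepsilon)\sum_{t<n}P(T>t)\le V(0)$. Now let $n\to\infty$. ∎

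## 4 Analysis of the Gathering Process

### 4.1 A Unilateral Bound

Both extremists are active throughout, but at first we keep account of the progress of the right one only. Let
$$w(y)=\text{the number of positive integers strictly smaller than }y .$$
This function is nondecreasing and satisfies
$$
w(y)=0\ \ (y\le1),\qquad w(y\pm1)=w(y)\pm1\ \ (y>1),\qquad w(y)<y\ \ (y>0).
$$

**Theorem 1.** *For every initial configuration with $S_0>0$,*
$$
(1-2\varepsilon)\,\mathbb E(T)<\sum_{i=2}^{N}\big(x_i(0)-x_2(0)\big). \tag{2}
$$

*Proof.* Define
$$V(t)=\sum_{i=1}^N w\big(x_i(t)-x_2(t)\big).$$
Let $t<T$ and put $a=x_2(t)$, so that $x_N(t)>a+1$. Give an agent at $x$ the weight $w(x-a)$, and let the extremists jump.

- The left extremist starts at or to the left of $a$, so it lands at or to the left of $a+1$. Its weight is $0$ both before and after the jump.
- The right extremist starts strictly to the right of $a+1$. Its weight changes by exactly $\xi_t$, and it lands to the right of $a$.

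After the jumps, only the former left extremist can be to the left of $a$. Hence $x_2(t+1)\ge a$, and since $w$ is nondecreasing,
$$
V(t+1)\le\sum_{i=1}^N w\big(x_i(t+1)-a\big)=V(t)+\xi_t .
$$
Lemma 1 gives $(1-2\varepsilon)\mathbb E(T)\le V(0)$. Finally, $V(0)$ is less than the right side of (2), because $w(y)<y$ for $y>0$. ∎

### 4.2 The Bilateral Bound

The main result follows by symmetry.

**Theorem 2.** *For every initial configuration with $S_0>0$,*
$$
\mathbb E(T)<\frac{N(S_0+1)+G}{2(1-2\varepsilon)}. \tag{3}
$$

*Proof.* Reflecting the line preserves both the rule of motion and $T$, so Theorem 1 also gives
$$
(1-2\varepsilon)\,\mathbb E(T)<\sum_{i=1}^{N-1}\big(x_{N-1}(0)-x_i(0)\big).
$$
Add this to (2). On the right, each of the $N-2$ core agents contributes $1+S_0$, and the two extremists together contribute $2(1+S_0)+G$. ∎

### 4.3 The group after gathering

Two cases suffice to prove both the persistence of the core (Theorem 2 of [RB]) and the estimate that controls the extremists (the Claim in their Section 4.3). Write $D(t)=x_N(t)-x_2(t)$.

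**Theorem 3.** *If $x_{N-1}(t)-x_2(t)\le1$, then*
$$
x_{N-1}(t+1)-x_2(t+1)\le1\qquad\text{and}\qquad D(t+1)\le\max\{D(t)+\xi_t,\,1\}.
$$
*In particular, the core has width at most $1$ at all times $t\ge T$.*

*Proof.* Put $a=x_2(t)$ and $b=x_{N-1}(t)$, so that $b-a\le1$. After the jumps, every agent except possibly the former right extremist is at or to the left of $a+1$. Likewise, every agent except possibly the former left extremist is at or to the right of $b-1$. Therefore
$$
x_{N-1}(t+1)\le a+1,\qquad x_N(t+1)\le\max\{x_N(t)+\xi_t,\,a+1\},\qquad x_2(t+1)\ge b-1 .
$$

- If $x_2(t+1)\ge a$, the first two inequalities give the two claims.
- If $x_2(t+1)<a$, both extremists landed to the left of $a$, so $x_N(t+1)=b$. The third inequality gives $D(t+1)\le1$, which implies both claims. ∎

The next result is the steady-state estimate underlying Theorem 5 of [RB]. The comparison with reflected walks is theirs, and we include it for completeness.

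**Theorem 4.** *Let $\rho=\varepsilon/(1-\varepsilon)$. For every integer $k\ge3$,*
$$
\limsup_{t\to\infty}P\big(x_N(t)-x_1(t)\ge k\big)\le\rho^{\,k-2}\big(1+(k-2)(1-\rho)\big).
$$

*Proof.* By Theorem 2, $T$ is almost surely finite. At time $T$, start two walks $X$ and $Y$ at the least positive integer that is at least $x_N(T)-x_1(T)$, and let
$$X(t+1)=\max\{X(t)+\xi_t,1\},\qquad Y(t+1)=\max\{Y(t)+\eta_t,1\}.$$
By induction, Theorem 3 and its mirror image give $x_N(t)-x_2(t)\le X(t)$ and $x_{N-1}(t)-x_1(t)\le Y(t)$ for all $t\ge T$. Hence $x_N(t)-x_1(t)\le X(t)+Y(t)$.

Given the history up to time $T$, the two walks are independent Markov chains. The distribution $\pi(j)=(1-\rho)\rho^{j-1}$, $j\ge1$, satisfies $\varepsilon\pi(j)=(1-\varepsilon)\pi(j+1)$, so it is stationary. For $\varepsilon>0$ the chains are irreducible and aperiodic, so their laws converge to $\pi$. For $\varepsilon=0$ they are absorbed at $1$, with the same conclusion.

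By dominated convergence, the upper limit in the theorem is at most the probability that two independent variables with law $\pi$ have sum at least $k$. This is the probability of at most one success in $k-1$ independent trials with success probability $1-\rho$, namely
$$\rho^{k-1}+(k-1)(1-\rho)\rho^{k-2}=\rho^{k-2}\big(1+(k-2)(1-\rho)\big).\qquad∎$$

### 4.4 On the fractional parts of the initial positions

Theorem 2 assumes nothing about fractional parts. It therefore contains, with an explicit bound, the result of Section 4.4 of [RB] that $\mathbb E(T)$ is finite for arbitrary initial positions.

To recover (1), suppose that the fractional parts are distinct. Then $d$ is the least distance from a difference $x_i(0)-x_j(0)$, $i\ne j$, to an integer. Since $x_{N-1}(0)-x_2(0)=1+S_0$, we always have $S_0\ge d$.

**Corollary 1.** *Suppose that the initial fractional parts are distinct. If $S_0>d$, then (1) holds, even with its right side halved. If $S_0=d$, the same is true once $\lceil\log_2(S_0/d)\rceil=0$ is replaced by $1$.*

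*Proof.* If $S_0>d$, then $\lceil\log_2(S_0/d)\rceil\ge1$. Both assertions now follow from (3). ∎

A correction at $S_0=d$ is unavoidable. Take $\delta=(1-2\varepsilon)/10$ and four agents at
$$0,\qquad\delta,\qquad1+2\delta,\qquad1+3\delta .$$
Then $S_0=d=\delta$ and $G=2\delta$, so the right side of (1) equals $0.6$, whereas $T\ge1$.

This is only a rounding slip in [RB]. Their argument needs $k$ halvings with $S_0/2^k<d$, which means $k=\lfloor\log_2(S_0/d)\rfloor+1$. With that value in place of the ceiling, (1) follows from (3) in every case.

## 5 Concluding remarks

The gathering theorem rests on one inequality, $V(t+1)\le V(t)+\xi_t$ for $t<T$. The resulting bound also shows that the term $\log_2(S_0/d)$ in (1), which can be arbitrarily large for fixed $N$, $S_0$ and $G$, came from the halving scheme and not from the dynamics.

For fixed $\varepsilon$, the order $NS_0$ in (3) cannot be improved. Let $N$ be even, place $N/2$ agents at $0$ and $N/2$ at $1+S_0$, and pair the agents across the gap. At time $T$, at least $N/2-2$ pairs lie wholly in the core, and each of them has reduced its distance by at least $S_0$. Only two unit jumps occur per step, so $T\ge(N-4)S_0/4$.

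We do not claim that the constant in (3) is optimal. For uniformly spread agents with $N=400$, $S_0=500$ and $\varepsilon=0.1$, the simulations reported in [RB] give a mean gathering time of about $3.1\times10^4$. Their plotted bound is about $2.5\times10^5$, and (3) gives about $1.25\times10^5$.

The proof uses the order of the line in an essential way. It does not address the planar model proposed at the end of [RB], in which the vertices of the convex hull are the extremists.
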